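\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{TV}}

\title{A Short Proof of the Parity Learning Lower Bound\\ in the Robust Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Nissim and Yan: in the robust shuffle model of differential privacy, distribution-free learning of $d$-bit parities takes $\Omega(2^{d/2}/\varepsilon)$ examples, even in the realizable case. The proof flips the users' labels one at a time and bounds the effect of each flip by Parseval's identity. It uses neither pan-privacy nor information theory. It also gives explicit constants and allows a larger privacy parameter $\delta$.
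\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy~\cite{Bittau17,Erlingsson19,CheuSUZZ19}, each user turns its input into a collection of messages, and an analyzer sees all the messages in random order. A protocol is \emph{robust} if it stays private when only a constant fraction of the users take part. We consider one-round protocols, with no limit on the number or length of the messages.

The standard route to lower bounds for robust protocols passes through pan-privacy~\cite{DworkNPRY10}, a notion of privacy for streaming algorithms. Balcer, Cheu, Joseph, and Mao~\cite{BalcerCJM20} opened this route, and Cheu and Ullman~\cite{CheuUllman21} used it to show that \emph{agnostic} parity learning takes $\Omega(2^{d/2})$ examples. Nissim and Yan~\cite{NissimYan22} obtained the same bound for distribution-free learning in the \emph{realizable} case, where a trusted curator needs only $O(d)$ examples~\cite{KLNRS08}. Their proof, the only one we know of, converts the protocol into a pan-private learner, then into an algorithm that identifies a distribution, and then into a distinguisher with a noisy validation phase. It ends by invoking the pan-private lower bound of~\cite{CheuUllman21}, which in turn rests on a hybrid argument and a bound on mutual information.

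\paragraph{Our results.} We prove the theorem of Nissim and Yan directly from the definitions.

\medskip

\noindent{\bf Theorem~\ref{thm:main}} (informal). {\em A robust $(\varepsilon,\delta)$-differentially private shuffle protocol that learns $d$-bit parities under every distribution, with $\varepsilon=O(1)$, needs $n=\Omega(\min\{2^{d/2}/\varepsilon,\,1/\delta\})$ users.}

\medskip

The argument has three steps. Each user gets a fixed ``blank'' example with probability $1/2$, and otherwise a random point of a half-cube.
\begin{enumerate}
\item We form $2^{d-1}$ pairs of parities that agree on the blank example and are opposite on the half-cube. A learner must distinguish the two members of every pair.
\item We pass from one member to the other by flipping one user's label at a time. By robustness, the messages of that user, shuffled with those of the blank users, form a private mechanism with a \emph{single} input. This mechanism does not depend on the pair.
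\item By Parseval's identity, the flip moves the output of such a mechanism by $O(\varepsilon 2^{-d/2}+\delta)$ in total variation, on average over the pairs.
\end{enumerate}

Several ingredients come from earlier work. Hiding a user behind padding is due to~\cite{BalcerCJM20}, and padding a distribution-free learner with one fixed point is due to~\cite{NissimYan22}. The plan of changing one example at a time, and bounding each change by the orthogonality of parities, is due to~\cite{CheuUllman21}. We make two changes. First, we run the hybrid argument on the shuffle protocol itself, using the same blank users in every step, so no streaming algorithm has to be built. Second, we compare a parity with its opposite, as in Le Cam's two-point method, instead of with random labels. The learner is then already a distinguisher, and there is nothing to identify or validate. All that is needed in place of the Cheu--Ullman theorem is the calculation in Proposition~\ref{prop:one}.

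\paragraph{Other related work.} The use of Parseval's identity against parity learners goes back to the statistical query model~\cite{Kearns93,BlumFJKMR94}, whose lower bounds were carried over to local privacy in~\cite{KLNRS08}. Chen, Ghazi, Kumar, and Manurangsi~\cite{ChenGKM21} prove a lower bound for parity learning that needs no robustness but weakens as the number of messages per user grows. Some such restriction is unavoidable, since Bitansky, Erabelli, Garg, and Ishai~\cite{BitanskyEGI25} show that unrestricted shuffle protocols compute every function with statistical security. Reductions from the local model are used by Canonne and Lyu~\cite{CanonneLyu22} for uniformity testing in the shuffle model, and by Asi et al.~\cite{Asi26} for selection from sums with Gaussian noise. The route through pan-privacy was recently applied to sparse regression by Zhang et al.~\cite{Zhang26}.

\section{Preliminaries}

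\subsection{Differential privacy and the shuffle model}

\begin{definition}[differential privacy~\cite{DMNS06}]
A randomized mechanism $M$ with inputs in $Z^n$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[M(z)\in T]\leq e^\varepsilon\Pr[M(z')\in T]+\delta$$
for every event $T$ and all $z,z'\in Z^n$ that differ in one entry.
\end{definition}

When $n=1$ we call $M$ a \emph{single-input} mechanism. In that case the inequality holds for any two inputs.

A one-round shuffle protocol $M=((R_1,\ldots,R_n),S,A)$ works as follows. User $i$ holds $z_i\in Z$ and, with its own independent coins, computes a collection of messages $R_i(z_i)$. The randomizers $R_i$ may differ from each other. The shuffle $S$ lists all the messages in uniformly random order, and we call this list the \emph{transcript}. The analyzer $A$ computes the output from the transcript.

\begin{definition}[robustness~\cite{BalcerCJM20,NissimYan22}]\label{def:robust}
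The protocol is $(\varepsilon,\delta,\gamma)$-robustly private if for every set $H\subseteq[n]$ of at least $\gamma n$ users, the mechanism $z\mapsto S\big((R_j(z_j))_{j\in H}\big)$ is $(\varepsilon,\delta)$-differentially private.
\end{definition}

\subsection{Private learning}

For a set $r$ of coordinates, write $\chi_r(x)=\prod_{j\in r}x_j$. The $d$-bit \emph{parities} are the functions $\pm\chi_r:\{\pm1\}^d\to\{\pm1\}$ with $r\subseteq[d]$. Each user holds one labeled example, so $Z=\{\pm1\}^d\times\{\pm1\}$. For a distribution $P$ on $\{\pm1\}^d$, let $\mathrm{error}_P(c,h)=\Pr_{x\sim P}[h(x)\neq c(x)]$.

\begin{definition}[PAC learning~\cite{Valiant84}]
A protocol is an $(\alpha,\beta)$-accurate distribution-free parity learner if the following holds for every distribution $P$ and every parity $c$. When the users hold independent examples $(x_i,c(x_i))$ with $x_i\sim P$, the output $h:\{\pm1\}^d\to\{\pm1\}$ satisfies $\mathrm{error}_P(c,h)\leq\alpha$ with probability at least $1-\beta$.
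\end{definition}

The hypothesis $h$ does not have to be a parity.

\subsection{Standard inequalities}

The total variation distance is $\dtv(p,p')=\sup_T|p(T)-p'(T)|=\frac12\sum_t|p(t)-p'(t)|$. For random variables it means the distance between their distributions.\footnote{We write sums over outcomes $t$. For a message space that is not discrete, read them as integrals of densities. Only finitely many distributions occur at a time, and their sum serves as a reference measure.} It satisfies the triangle inequality, is jointly convex, and does not increase when the same randomized map is applied to both arguments. Besides these properties we use only Chebyshev's inequality and the following fact.

\begin{fact}\label{fact:parseval}
Let $f:\{\pm1\}^m\to\mathbb{R}$, and let $u\in\{\pm1\}^m$ and $r\subseteq[m]$ be uniform. Then
$$\E_r\big|\E_u[\chi_r(u)f(u)]\big|\leq 2^{-m/2}\max_u|f(u)|.$$
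\end{fact}

\begin{proof}
By Cauchy--Schwarz, the square of the left side is at most $2^{-m}\sum_r(\E_u[\chi_r(u)f(u)])^2$. The $\chi_r$ form an orthonormal basis, so this equals $2^{-m}\E_u[f(u)^2]$ by Parseval's identity.
\end{proof}

\section{A lower bound for parity learning in the robust shuffle model}

\subsection{From a shuffle model learner to single-input mechanisms}

Fix an $(\varepsilon,\delta,1/3)$-robustly private protocol with $n$ users that is an $(\alpha,\beta)$-accurate distribution-free parity learner, where $\alpha<1/4$ and $\beta\leq1/4$. From now on $u$ ranges over $\{\pm1\}^{d-1}$ and $r$ over the subsets of $[d-1]$, and expectations over them are uniform.

Let $P$ be the distribution that gives the all-ones point $1^d$ with probability $1/2$, and otherwise gives $(u,-1)$ for a uniform $u$. For each $r$ consider the two parities $c_r^+=\chi_r$ and $c_r^-=\chi_{r\cup\{d\}}$. They satisfy
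$$c_r^\pm(1^d)=1\qquad\mbox{and}\qquad c_r^\pm(u,-1)=\pm\chi_r(u).$$
Let $W_r^\pm$ be the transcript when the examples are drawn from $P$ and labeled by $c_r^\pm$.

\begin{proposition}[learning]\label{prop:learn}
For every $r$ we have $\dtv(W_r^+,W_r^-)\geq1/2$.
\end{proposition}

\begin{proof}
The parities $c_r^+$ and $c_r^-$ disagree with probability $1/2>2\alpha$ under $P$, so no hypothesis has error at most $\alpha$ for both. Hence the event that the analyzer's output satisfies $\mathrm{error}_P(c_r^+,h)\leq\alpha$ has probability at least $3/4$ on $W_r^+$ and at most $1/4$ on $W_r^-$.
\end{proof}

Call a user \emph{blank} if its example is $(1^d,1)$. For every $r$ and either sign, the set $D$ of blank users is a uniformly random subset of $[n]$. Let $W_{r,D}^\pm$ denote $W_r^\pm$ conditioned on this set being $D$. Call $D$ \emph{large} if $|D|+1\geq n/3$. By Chebyshev's inequality and $(a+1)^2\geq4a$,
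\begin{equation}\label{eq:large}
\Pr[D\mbox{ is not large}]\leq\frac{n/4}{(n/6+1)^2}\leq\frac38.
\end{equation}

For a large $D$ and a user $i\notin D$, define a mechanism with the single input $(u,y)$, where $y\in\{\pm1\}$, by
$$Q_{D,i}(u,y)=S\Big(R_i\big((u,-1),y\big),\ \big(R_j(1^d,1)\big)_{j\in D}\Big).$$
It is $(\varepsilon,\delta)$-differentially private, by Definition~\ref{def:robust} with $H=D\cup\{i\}$, and it does not depend on $r$. For any mechanism $Q$ on such inputs, we measure the effect of flipping the label by
$$\Delta_r(Q)=\dtv\big(Q(U,\chi_r(U)),\ Q(U,-\chi_r(U))\big),$$
where $U$ is uniform in $\{\pm1\}^{d-1}$ and only the output of $Q$ is observed.

\begin{proposition}[hybrid argument]\label{prop:hybrid}
For every large $D$ and every $r$,
$$\dtv(W_{r,D}^+,W_{r,D}^-)\leq\sum_{i\notin D}\Delta_r(Q_{D,i}).$$
\end{proposition}

\begin{proof}
Given $D$, the users $i\notin D$ hold points $(U_i,-1)$ with the $U_i$ independent and uniform. Pass from $W_{r,D}^+$ to $W_{r,D}^-$ by changing their labels from $\chi_r(U_i)$ to $-\chi_r(U_i)$, one user at a time. Just before and just after the step for user $i$, the transcript can be generated by shuffling $Q_{D,i}(U_i,\pm\chi_r(U_i))$ together with the messages of the users outside $D\cup\{i\}$. Those messages are independent of the output of $Q_{D,i}$, and their distribution is the same before and after the step. So the step moves the transcript by at most $\Delta_r(Q_{D,i})$ in total variation. The triangle inequality completes the proof.
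\end{proof}

\subsection{From single-input mechanisms to the lower bound}

Write $\sinh\varepsilon=(e^\varepsilon-e^{-\varepsilon})/2$, and put
$$\eta=2^{-(d-1)/2}\sinh\varepsilon+2\delta.$$
The next proof starts by truncating probabilities, a standard way to remove $\delta$ (compare~\cite{DworkRV10}). When $\delta=0$ the truncation changes nothing.

\begin{proposition}[one flip]\label{prop:one}
Every $(\varepsilon,\delta)$-differentially private single-input mechanism $Q$ on $\{\pm1\}^{d-1}\times\{\pm1\}$ satisfies $\E_r[\Delta_r(Q)]\leq\eta$.
\end{proposition}

\begin{proof}
Let $p_{u,y}$ be the distribution of $Q(u,y)$, and let $p$ be any fixed one of these distributions. Let $q_{u,y}(t)$ be the point of the interval $[e^{-\varepsilon}p(t),e^\varepsilon p(t)]$ nearest to $p_{u,y}(t)$. For a given $(u,y)$, let $T$ and $T'$ be the sets of $t$ for which $p_{u,y}(t)$ lies above and below this interval, respectively. Privacy, applied to these two events, gives
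\begin{equation}\label{eq:truncate}
\sum_t|p_{u,y}(t)-q_{u,y}(t)|=\big(p_{u,y}(T)-e^\varepsilon p(T)\big)+e^{-\varepsilon}\big(p(T')-e^\varepsilon p_{u,y}(T')\big)\leq2\delta.
\end{equation}
Let $f_t(u)=\frac12\big(q_{u,1}(t)-q_{u,-1}(t)\big)$. Then $|f_t(u)|\leq p(t)\sinh\varepsilon$, and $\frac12\big(q_{u,y}(t)-q_{u,-y}(t)\big)=yf_t(u)$ for both values of $y$. Using~\eqref{eq:truncate} to replace each $p_{u,y}$ by $q_{u,y}$, we get
$$\Delta_r(Q)=\frac12\sum_t\Big|\E_u\big[p_{u,\chi_r(u)}(t)-p_{u,-\chi_r(u)}(t)\big]\Big|\leq2\delta+\sum_t\big|\E_u[\chi_r(u)f_t(u)]\big|.$$
Averaging over $r$ and applying Fact~\ref{fact:parseval} to each $f_t$,
\[\E_r[\Delta_r(Q)]\leq2\delta+\sum_t2^{-(d-1)/2}\,p(t)\sinh\varepsilon=\eta.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\geq1$, $\alpha<1/4$, and $\beta\leq1/4$. If an $(\varepsilon,\delta,1/3)$-robustly private shuffle protocol with $n$ users is an $(\alpha,\beta)$-accurate distribution-free learner of $d$-bit parities, then
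$$n\cdot\big(2^{-(d-1)/2}\sinh\varepsilon+2\delta\big)\geq\frac18.$$
In particular, if $\varepsilon=O(1)$ and either $\delta=O(\varepsilon2^{-d/2})$ or $\delta\leq1/(32n)$, then
$$n=\Omega\left(\frac{2^{d/2}}{\varepsilon}\right).$$
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:hybrid} and~\ref{prop:one}, the quantity $\E_r[\dtv(W_{r,D}^+,W_{r,D}^-)]$ is at most $n\eta$ when $D$ is large. It is at most $1$ for every $D$. Proposition~\ref{prop:learn}, convexity, and~\eqref{eq:large} now give
$$\frac12\leq\E_r\big[\dtv(W_r^+,W_r^-)\big]\leq\E_D\E_r\big[\dtv(W_{r,D}^+,W_{r,D}^-)\big]\leq\frac38+n\eta.$$
This is the first claim. The second follows because $\sinh\varepsilon=O(\varepsilon)$ when $\varepsilon=O(1)$.
\end{proof}

\subsection{Tightness and the range of parameters}

Theorem~\ref{thm:main} contains the main theorem of Nissim and Yan. Their statement leaves the conditions on $\alpha$, $\beta$, and $\delta$ implicit. Their reduction assumes $\alpha,\beta<1/4$, and the form of the Cheu--Ullman bound that they apply assumes $\delta\log(2^d/\delta)=o(\varepsilon^22^{-d})$; see Proposition~2 and Theorem~1 in the arXiv version of~\cite{NissimYan22}. The latter condition implies $\delta=O(\varepsilon2^{-d/2})$.

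They also sketch a robust protocol with $O_{\alpha,\beta,\varepsilon,\delta}(d2^{d/2})$ users, which matches the exponent $d/2$. Some condition on $\delta$ is necessary, and the term $1/\delta$ in our bound is optimal up to a factor $O(d)$.

\begin{observation}
For all $\alpha,\beta,\delta\in(0,1)$ there is an $(\alpha,\beta)$-accurate distribution-free parity learner that is $(0,\delta,1/3)$-robustly private and has $n=\lceil\ln(2^{d+1}/\beta)/(\alpha\delta)\rceil$ users.
\end{observation}

\begin{proof}
Each user sends its example with probability $\delta$ and is otherwise silent. This is $(0,\delta)$-differentially private for every set of participants. The analyzer outputs a parity consistent with the examples it receives, if there is one; the target parity always is. A parity with error above $\alpha$ is consistent with probability at most $(1-\alpha\delta)^n\leq\beta2^{-(d+1)}$, and there are $2^{d+1}$ parities.
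\end{proof}

\begin{thebibliography}{99}

\bibitem{Asi26}
H.~Asi, V.~Feldman, J.~Nelson, H.~L. Nguyen, K.~Talwar, and S.~Zhou.
Complexity of differentially private selection via federated APIs.
arXiv:2610.38789, 2026.

\bibitem{BalcerCJM20}
V.~Balcer, A.~Cheu, M.~Joseph, and J.~Mao.
Connecting robust shuffle privacy and pan-privacy.
In {\em SODA}, 2021. arXiv:2004.09481.

\bibitem{BitanskyEGI25}
N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai.
Shuffling is universal: Statistical additive randomized encodings for all functions.
Cryptology ePrint Archive, Paper 2025/1442, 2025.

\bibitem{Bittau17}
A.~Bittau et al.
Prochlo: Strong privacy for analytics in the crowd.
In {\em SOSP}, 2017.

\bibitem{BlumFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
In {\em STOC}, 1994.

\bibitem{CanonneLyu22}
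C.~L. Canonne and H.~Lyu.
Uniformity testing in the shuffle model: Simpler, better, faster.
In {\em SOSA}, 2022. arXiv:2108.08987.

\bibitem{ChenGKM21}
L.~Chen, B.~Ghazi, R.~Kumar, and P.~Manurangsi.
On distributed differential privacy and counting distinct elements.
In {\em ITCS}, 2021. arXiv:2009.09604.

\bibitem{CheuSUZZ19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling.
In {\em EUROCRYPT}, 2019.

\bibitem{CheuUllman21}
A.~Cheu and J.~Ullman.
The limits of pan privacy and shuffle privacy for learning and estimation.
In {\em STOC}, 2021. arXiv:2009.08000.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In {\em TCC}, 2006.

\bibitem{DworkNPRY10}
C.~Dwork, M.~Naor, T.~Pitassi, G.~N. Rothblum, and S.~Yekhanin.
Pan-private streaming algorithms.
In {\em Innovations in Computer Science}, 2010.

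\bibitem{DworkRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy.
In {\em FOCS}, 2010.

\bibitem{Erlingsson19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via anonymity.
In {\em SODA}, 2019.

\bibitem{KLNRS08}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
In {\em FOCS}, 2008.

\bibitem{Kearns93}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
In {\em STOC}, 1993.

\bibitem{NissimYan22}
K.~Nissim and C.~Yan.
The sample complexity of distribution-free parity learning in the robust shuffle model.
{\em Journal of Privacy and Confidentiality}, 12, 2022. doi:10.29012/jpc.805. arXiv:2103.15690.

\bibitem{Valiant84}
L.~G. Valiant.
A theory of the learnable.
{\em Communications of the ACM}, 27(11):1134--1142, 1984.

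\bibitem{Zhang26}
Y.~Zhang, J.~Tuo, M.~Ding, Y.~Ma, and D.~Wang.
On the limits of sparse linear model with shuffled differential privacy.
arXiv:2610.32822, 2026.

\end{thebibliography}

\end{document}
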